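# Short proofs for local search in budget-constrained D-optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budget-constrained D-optimal design asks for a collection of experiments, each with its own cost, whose information matrix has the largest determinant attainable within a budget. Wang, Xie and Ryzhov proved approximation guarantees for two local search methods that interchange packs of experiments. We give short, self-contained proofs of these guarantees, for the same algorithms and with the same constants. With repetition, one summation and the AM-GM inequality suffice. Without repetition, we discount the scores of unselected experiments and pair off the two designs being compared, which makes dual programs and outlier sets unnecessary. The discounting also yields a method that uses no packs and has a better ratio.

## 1 Introduction

In D-optimal design, a statistician selects the covariates of a linear regression before observing any responses. The candidates are vectors $v_1,\dots,v_n$ spanning $\mathbb R^d$. Experiment $i$ costs $c_i$, scaled so that $\min_i c_i=1$, and the largest cost is $c_{\max}$. For a set or multiset $S$, write $X_S=\sum_{i\in S}v_iv_i^\top$ and $c(S)=\sum_{i\in S}c_i$; other sums over $S$ are abbreviated likewise. Given a budget $B$, the problem is

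$$\max\big\{(\det X_S)^{1/d}: c(S)\le B\big\}.\tag{1}$$

It is posed *with repetition* if multisets are allowed, and *without repetition* otherwise. We fix an optimal solution $S^*$ and put $\operatorname{eff}(S)=(\det X_S/\det X_{S^*})^{1/d}$.

Wang, Xie & Ryzhov (2024), henceforth WXR, introduced a local search method for each version, called LS-W and LS-WO. Both round the costs up to powers of $a=p/q$, where $p>q\ge1$ are coprime integers. The result WXR designate as their main one is Theorem 1, on LS-W. Their Theorems 2–4 extend it to general costs and to LS-WO. We prove all four, as listed in Table 1. The $\epsilon$-forms of these theorems follow by taking $B$ large enough that the subtracted term is at most $\epsilon$.

*Table 1: Here $m=\lceil\log_a c_{\max}\rceil$, $P=p^m$, $b=B/P$ and $\sigma=\sum_{r=0}^{m-1}a^r$.*

| Method | Costs | Approximation ratio | In WXR | Proof here |
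|---|---|---|---|---|
| LS-W | powers of $a$ | $1-\dfrac{(b-\lfloor b\rfloor+d-1)P}{B}$ | Theorem 1 | Corollary 1 |
| LS-W | general | $\dfrac qp-\dfrac{q^mc_{\max}d}{B}$ | Theorem 2 | Corollary 1 |
| LS-WO | powers of $a$ | $1-\dfrac{(d+m+1)P-\sigma}{B+mP-\sigma}$ | Theorem 3 | Corollary 2 |
| LS-WO | general | $\dfrac qp-\dfrac{q^mc_{\max}(d+m+1)}{B}$ | Theorem 4 | Corollary 2 |
| No packs | general | $1-\dfrac{(d+1)c_{\max}}{B}$ | – | Theorem 3 |

Each original proof builds a feasible point for the dual of a convex relaxation and then optimizes a scaling parameter. For LS-WO, this requires two families of outlier sets and a four-case feasibility check, which is repeated for general costs. We instead bound $\operatorname{tr}(X_S^{-1}X_{S^*})$ directly, treating exact and rounded costs together. The key observation for LS-WO is that, once the unselected scores are multiplied by one common factor, every selected experiment scores at least as high as every unselected experiment of its class. What remains is to count packs.

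Section 2 discusses earlier work. Sections 3 and 4 treat LS-W and LS-WO. Section 5, which those sections do not use, presents the method without packs, and Section 6 concludes. We do not revisit the two sampling algorithms of WXR or their running-time estimates.

## 2 Literature review

Exchange methods for D-optimal design go back to Fedorov (1972). For unit costs, Madan et al. (2019) derived guarantees by summing the local optimality conditions and constructing a dual solution. Section 3 applies their summation to a partition of the design into packs. Fampa & Lee (2026) give a variant of that step which adds an experiment before deleting one, the order also used in our Lemma 2. Lemma 1 is the inequality behind the classical efficiency bound for D-optimality (Atwood 1969). The idea of replacing dual fitting by a primal analysis is due to Lau & Zhou (2022), who studied unit-cost exchanges by sampling a random swap. Rounding methods for unit costs were given by Singh & Xie (2020) and Lau, Wang & Zhou (2024).

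For unequal costs, Harman et al. (2016) developed heuristics. Lau & Zhou (2022) gave a randomized rounding method with ratio $1-O(\epsilon)$ for $B\ge2dc_{\max}/\epsilon$, whose feasibility and quality hold with some probability. The algorithms of Sections 3–4, including their packs, potentials and artificial experiments, are due to WXR. So is the use of the lightest selected pack as a reference point. We know of no analysis of these algorithms other than theirs. Our numbering of their results follows the manuscript of April 2024.

The moves in Section 5 resemble pipage rounding (Ageev & Sviridenko 2004) and follow the edges of a polytope, as in Bruggmann & Zenklusen (2019). To our knowledge, the discounting and pairing argument of Section 4 and the guarantee of Section 5 are new.

## 3 Local search with repetition (LS-W)

Let $X\succ0$ be the information matrix of the current design. Put $\tau_{ij}=v_i^\top X^{-1}v_j$, and call $\tau_i=\tau_{ii}$ the *score* of $i$. When $X=X_S$,

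$$\tau(S)=\operatorname{tr}(X^{-1}X)=d,\qquad \sum_{i\in S}\tau_{ij}^2=v_j^\top X^{-1}XX^{-1}v_j=\tau_j.\tag{2}$$

We need two elementary facts about determinants. The first gives the guarantees, and the second shows that the searches make progress.

**Lemma 1.** Every multiset $T$ satisfies $(\det X_T/\det X)^{1/d}\le\tau(T)/d$.

*Proof.* The two sides are the geometric and arithmetic means of the eigenvalues of $X^{-1/2}X_TX^{-1/2}\succeq0$. □

**Lemma 2.** If $A\succeq0$ and $0\preceq R\preceq X$, then

$$\frac{\det(X+A-R)}{\det X}\ge\big(1+\operatorname{tr}(X^{-1}A)\big)\big(1-\operatorname{tr}((X+A)^{-1}R)\big)\ge\big(1+\operatorname{tr}(X^{-1}A)\big)\big(1-\operatorname{tr}(X^{-1}R)\big).$$

*Proof.* Let $\lambda_l\ge0$ be the eigenvalues of $X^{-1}A$, and $\mu_l\in[0,1]$ those of $(X+A)^{-1}R$. The left side equals $\prod_l(1+\lambda_l)\prod_l(1-\mu_l)$, which is at least $(1+\sum_l\lambda_l)(1-\sum_l\mu_l)$. The second inequality follows from $(X+A)^{-1}\preceq X^{-1}$. □

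### 3.1 Local search algorithm

*Problem setting.* Let $m,P,b$ be as in Table 1, and let $K=\lfloor b\rfloor\ge d$. Experiment $i$ has *class* $r=\lceil\log_ac_i\rceil\in\{0,\dots,m\}$ and rounded cost $c_i'=a^r$. A *pack* of class $r$ consists of $k_r=p^{m-r}q^r$ experiments of that class, so every pack has rounded cost $P$. Put $\kappa=\max_ic_i'/c_i\in[1,a)$, which equals 1 when all costs are powers of $a$. Then

$$\frac{c'(S^*)}{P}\le\kappa b,\qquad \frac1{ab}=\frac{q^ma^{m-1}}{B}\le\frac{q^mc_{\max}}{B}.\tag{3}$$

*Initialization.* Choose $d$ linearly independent experiments, extend each to a pack, and add further packs until there are $K$.

*Interchange rules.* A pack $I\subseteq S$ may be replaced by a pack $J$ made of copies of one experiment. The number of selected experiments in class $r$ remains a multiple of $k_r$. Hence $S$ can always be partitioned into $K$ packs, and $c(S)\le KP\le B$.

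*Potential function and stopping criterion.* The search makes an interchange of positive potential

$$f(J,I)=\tau(J)-\tau(I)-\tau(J)\tau(I)+\sum_{j\in J}\sum_{i\in I}\tau_{ij}^2$$

for as long as one exists.

With $A=X_J$ and $R=X_I$, the Sherman–Morrison formula shows that the middle expression in Lemma 2 equals $1+f(J,I)$. So each interchange increases the determinant, and the search terminates because there are finitely many feasible designs.

WXR finish both of their methods with an optional "subtle search", made of additions and smaller interchanges of positive potential. By Lemma 2 it cannot lower the determinant, so we analyze the design obtained before it.

### 3.2 Local optimality and approximation guarantee

**Theorem 1.** The output $S$ of LS-W satisfies $\operatorname{eff}(S)\ge\dfrac{K-d+1}{\kappa b}$.

*Proof.* Fix $j$, and let $J$ be the pack of copies of $j$, so that $\tau(J)=P\tau_j/c_j'$. Partition $S$ into packs $I_1,\dots,I_K$. By the stopping criterion and (2),

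$$0\ge\sum_{l=1}^Kf(J,I_l)=K\tau(J)-d-d\,\tau(J)+\tau(J).$$

Thus $\tau_j\le\frac{c_j'}{P}\cdot\frac{d}{K-d+1}$ for every $j$. Summing over $S^*$ and using (3) gives $\tau(S^*)\le\kappa bd/(K-d+1)$. Now apply Lemma 1. □

**Corollary 1** (Theorems 1 and 2 of WXR). If $B\ge Pd$, then LS-W attains the ratios in the first two rows of Table 1. The first of these is at least $1-Pd/B$.

*Proof.* For $\kappa=1$, the bound of Theorem 1 is exactly the first row, and $K-d+1>b-d\ge0$. In general the bound is at least $\frac{b-d}{ab}=\frac qp-\frac d{ab}$, and (3) gives the second row. □

*Remark.* WXR also permit any nonsingular feasible start of rounded cost at least $KP$ in which each represented class fills at least one pack. Their analysis needs this property at termination. If it holds then, our proof of Theorem 1 applies too: in place of the partition, sum over all packs in $S$, giving those of class $r$ equal weights that total $|S_r|/k_r$, where $S_r$ is the part of $S$ in class $r$.

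Interchanges can destroy the property, however, which is why we start from whole packs. Take $d=1$, $a=2$, $B=16$, vectors $0,0,1$, costs $1,2,4$ and initial multiplicities $6,3,1$. The search stops at multiplicities $2,1,3$, with efficiency $3/4$ instead of 1.

## 4 Local search without repetition (LS-WO)

### 4.1 Local search algorithm

LS-WO differs from LS-W in three respects.

*Problem setting.* Each nonempty class $r$ receives $Kk_r-1$ artificial experiments with zero vectors, so it has at least $Kk_r$ members. These are used to complete the initial $K$ packs.

*Interchange rules.* A selected pack $I$ may be replaced by any unselected pack $J$. One selected experiment may also be replaced by an unselected one of the same class, in which case $I$ and $J$ are singletons.

*Potential function.* The potential is $\tau(J)-\tau(I)-\tau(J)\tau(I)$.

Again $S$ is always a disjoint union of $K$ packs, and the search terminates by Lemma 2. At that point, every allowed interchange satisfies

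$$(1-\tau(I))\,\tau(J)\le\tau(I).\tag{4}$$

### 4.2 Local optimality and approximation guarantee

Assume $K>d$, and let $S$ be the output. Among all packs contained in $S$, let $I^*$ have the least total score. Call this score $u$, and let $r^*$ be the class of $I^*$. By (2), $u\le d/K<1$. Define *weights* by discounting the unselected scores:

$$w_i=\begin{cases}\tau_i,&i\in S,\\(1-u)\tau_i,&i\notin S.\end{cases}$$

**Lemma 3.** The following statements hold.

(i) Each unselected experiment of class $r^*$ weighs at most $u/k_{r^*}$.

(ii) Any set of at most $k_r$ unselected experiments of class $r$ weighs at most $u$.

(iii) If $i\in S$ and $j\notin S$ have the same class, then $w_j\le w_i$.

*Proof.* If $\tau_i\le u$, then (iii) follows from (4), since $w_j\le(1-\tau_i)\tau_j\le\tau_i$. Taking $i$ to be the lightest member of $I^*$ gives (i), and hence (ii) for $r=r^*$.

Any other nonempty class has at most $(K-1)k_r$ selected members. So the set in (ii) extends to an unselected pack $J$, and (4) with $I=I^*$ says that $w(J)\le u$.

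Finally, if $\tau_i>u$, then (ii) gives $w_j\le u<w_i$. □

Put $h=\sum_{r=0}^{m-1}(1-1/k_r)=m-\sigma/P$. Since $k_r\ge2^{m-r}$, we have $m-1\le h\le m$.

**Theorem 2.** If $K>d$, the output $S$ of LS-WO satisfies

$$\operatorname{eff}(S)\ge\frac{K-d}{\kappa(K+1)+h}\ge\frac{b-d-1}{\kappa b+h}.$$

*Proof.* Let $S_r$ and $S_r^*$ be the parts of $S$ and $S^*$ in class $r$, and set

$$\delta_r=\frac{|S_r^*|-|S_r|}{k_r},\qquad G_r=w(S_r^*)-w(S_r),\qquad\gamma=\kappa(K+1)-K\ge1.$$

By (3), $\sum_r\delta_r=c'(S^*)/P-K\le\gamma$.

*Step 1: Pairing within a class.* Pair members of $S_r^*\setminus S_r$ with members of $S_r\setminus S_r^*$ until one side runs out. By Lemma 3(iii), no pair contributes positively to $G_r$.

If $\delta_r\ge0$, the leftovers are $\delta_rk_r$ unselected experiments, which split into $\lceil\delta_r\rceil$ sets of weight at most $u$ by Lemma 3(ii). If $\delta_r<0$, the leftovers are selected and contain $\lfloor-\delta_r\rfloor$ disjoint packs, each of weight at least $u$. In both cases, since $k_r\delta_r$ is an integer,

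$$G_r\le u\lceil\delta_r\rceil\le u(\delta_r+1-1/k_r).\tag{5}$$

*Step 2: Summing over classes.* We claim that

$$w(S^*)-d=\sum_{r=0}^mG_r\le u(\gamma+h).\tag{6}$$

Because $k_m$ is the smallest pack size, any $m$ of the $m+1$ terms $1-1/k_r$ sum to at most $h$. So (6) follows from (5) as soon as one class has $G_r\le u\delta_r$. (For $q=1$, class $m$ always does, since $k_m=1$.)

A class with $\delta_r\ge0$ has this property if its leftovers have mean weight at most $u/k_r$. That is so when $\delta_r\ge1$, by Lemma 3(ii) applied to the $k_r$ heaviest leftovers. It is also so when $r=r^*$, by Lemma 3(i). In the only remaining case, every $\delta_r<1$ and $\delta_{r^*}<0$. Then $\sum_r\lceil\delta_r\rceil\le m\le\gamma+h$, and (5) again gives (6).

*Step 3: Removing the discount.* By (6) and $u\le d/K$,

$$\Big(1-\frac dK\Big)\tau(S^*)\le w(S^*)\le\frac dK(K+\gamma+h).$$

Lemma 1 now gives the first inequality of the theorem. The second holds because $b<K+1$ and $(x-d-1)/(\kappa x+h)$ increases with $x>0$. □

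**Corollary 2** (Theorems 3 and 4 of WXR). If $B\ge P(d+m+1)$, then LS-WO attains the ratios in the third and fourth rows of Table 1.

*Proof.* For $\kappa=1$, the bound $(b-d-1)/(b+h)$ is exactly the third row. In general,

$$\frac{b-d-1}{\kappa b+h}\ge\frac{b-d-1}{a(b+m)}\ge\frac qp-\frac{d+m+1}{ab},$$

and (3) gives the fourth row. □

For unit costs and integer $B$, we have $m=0$ and $\delta_0\le0$. Then (5) gives $w(S^*)\le d$, and hence the ratio $1-d/B$ of WXR's Corollary 2.

Step 2 also fills a small gap. The sum in display (30) of WXR's manuscript omits class $m$, whose term vanishes only when $q^m=1$. Our argument shows that the constants they state are correct for every $q$.

## 5 Local search without packs

Packs serve to make both sides of an interchange cost the same. One can achieve this instead by letting a single experiment be partly selected, and paying for it in full at the end.

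We work without repetition; to allow repetition, list experiment $i$ a total of $\lfloor B/c_i\rfloor$ times. Assume $B>(d+1)c_{\max}$ and $\sum_ic_i>B$, since otherwise the bound below is vacuous or everything can be selected. Put $C=B-c_{\max}$.

A *state* is a vector $x\in[0,1]^n$ with at most one fractional coordinate, such that $\sum_ic_ix_i=C$ and $X=\sum_ix_iv_iv_i^\top\succ0$. Scores are computed from this $X$. Write $\rho_i=\tau_i/c_i$ and $\varphi_t(\rho)=\rho/(1+t\rho)$.

**Algorithm 1** (with tolerance $\eta\ge0$).

1. Set $x_i=1$ on $d$ linearly independent experiments. Raise the other coordinates from 0 to 1, one at a time, stopping when the cost reaches $C$.
2. Look for $i\ne j$ with $x_i>0$, $x_j<1$ and no fractional coordinate outside $\{i,j\}$, such that
$$\varphi_t(\rho_j)>\rho_i+\eta,\qquad\text{where }t=\min\{c_ix_i,\;c_j(1-x_j)\}.$$
3. If there is such a pair, decrease $x_i$ by $t/c_i$, increase $x_j$ by $t/c_j$, and go to line 2. Otherwise return $S=\{i:x_i>0\}$.

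An interchange between $i$ and $j$ may have to pass through the fractional experiment $\ell$. Its two halves move at most $c_\ell x_\ell$ and $c_\ell(1-x_\ell)$ units of cost, so together they lose no more than one move of size $c_\ell$. Appendix A uses this to prove the following result.

**Theorem 3.** Algorithm 1 terminates with a feasible $S$ satisfying

$$\operatorname{eff}(S)\ge1-\frac{(d+1)c_{\max}}B-2\eta B.$$

For $0<\eta\le1$, it makes $O(n+n\Delta/\eta)$ moves, where $\Delta=\log(\det X_{\{1,\dots,n\}}/\det X_0)$ and $X_0$ is the initial matrix.

Taking $\eta=0$ gives the last row of Table 1. For $\epsilon\in(0,1)$, taking $\eta=\epsilon/(4B)$ gives a deterministic $(1-\epsilon)$-approximation whenever $B\ge2(d+1)c_{\max}/\epsilon$. On rational data, the number of moves is then polynomial in the input length, $B$ and $1/\epsilon$. The sampling method of WXR attains this ratio for $B\ge4dc_{\max}/\epsilon+12c_{\max}\epsilon^{-2}\log(1/\epsilon)$.

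## 6 Conclusion

All four local search guarantees of WXR reduce to bounding the total score of an optimal design. With repetition, a partition into packs gives the bound in one line. Without repetition, discounting the unselected scores turns it into a count of packs. Allowing one fractional experiment removes the packs altogether, along with the factor $q/p$ lost in rounding.

## A Proofs from Section 5

*Proof of Theorem 3.* Write $D=c_{\max}$. For $t,\rho\ge0$, the function $\varphi_t(\rho)$ is nonincreasing in $t$, and increasing and 1-Lipschitz in $\rho$. Moreover, $\varphi_s\circ\varphi_t=\varphi_{s+t}$.

*Step 1: Termination and feasibility.* A move preserves the cost and makes $x_i$ or $x_j$ integral. By Lemma 2, it multiplies the determinant by at least

$$(1+t\rho_j)(1-t\rho_i)=1+t(1+t\rho_j)\big(\varphi_t(\rho_j)-\rho_i\big)>1+t\eta.$$

So it leads to a state that has not been visited before.

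A state agrees with the indicator vector of $H=\{l:x_l>1/2\}$ except in at most one coordinate, whose value is fixed by the cost equation. Hence each $H$ belongs to at most $n$ states, and the algorithm terminates. Its output costs at most $C+D=B$.

If $t<1/2$, then, since all costs are at least 1, a move either carries $(x_i,x_j)$ from $(t/c_i,0)$ to $(0,t/c_j)$, or from $(1,1-t/c_j)$ to $(1-t/c_i,1)$. In both cases $H$ is unchanged. Among any $n$ consecutive moves, one therefore has $t\ge1/2$ and gains a factor of at least $1+\eta/2$. As $X\preceq X_{\{1,\dots,n\}}$ throughout, the bound on the number of moves follows.

*Step 2: Local optimality.* At termination, choose $i$ with $x_i>0$ to minimize $\rho_i$, and let $\omega=\rho_i$. Since $\sum_lc_lx_l\rho_l=\operatorname{tr}(X^{-1}X)=d$, we have $\omega\le d/C$. We claim that

$$\varphi_D(\rho_j)\le\omega+2\eta\qquad\text{whenever }x_j<1.\tag{7}$$

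This is clear if $j=i$. It follows from the stopping rule if no fractional coordinate lies outside $\{i,j\}$, because $t\le D$.

Otherwise, let $\ell$ be the fractional coordinate, and put $s=c_\ell x_\ell$ and $s'=c_\ell-s$. The moves from $\ell$ to $j$ and from $i$ to $\ell$ have sizes at most $s$ and $s'$, and both were rejected. Thus $\varphi_s(\rho_j)\le\rho_\ell+\eta$ and $\varphi_{s'}(\rho_\ell)\le\omega+\eta$, so

$$\varphi_D(\rho_j)\le\varphi_{s'}\big(\varphi_s(\rho_j)\big)\le\varphi_{s'}(\rho_\ell)+\eta\le\omega+2\eta.$$

*Step 3: Discounting.* Put $\theta=d/C+2\eta$. We show that $\operatorname{eff}(S)\ge(d/\theta-dD)/B$. This suffices, since $d/\theta=C/(1+2\eta C/d)\ge C-2\eta B^2$. We may assume $D\theta<1$, as otherwise there is nothing to prove.

By (7) and $\omega+2\eta\le\theta$, we have $(1-D\theta)\rho_j\le\omega+2\eta$ whenever $x_j<1$. If $y$ is the indicator vector of $S^*$, then every $j$ satisfies

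$$y_j\big((1-D\theta)\rho_j-\omega-2\eta\big)\le x_j(\rho_j-\omega).$$

Indeed, the right side is always nonnegative. If $x_j<1$, the left side is nonpositive. If $x_j=1$, the bracket on the left is at most the one on the right.

Multiplying by $c_j$ and summing gives

$$(1-D\theta)\,\tau(S^*)\le d+\omega(B-C)+2\eta B\le\theta B.$$

Since $X_S\succeq X$, Lemma 1 yields $\operatorname{eff}(S)\ge d/\tau(S^*)\ge(d/\theta-dD)/B$. □
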